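# A short proof that three power flow algorithms find the high-voltage solution in radial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvijotham, Mallada and Simpson-Porco showed that, in a balanced radial network with a uniform $R/X$ ratio, a convex relaxation, an energy minimization and a fixed-point iteration all succeed exactly when the power flow equations are solvable, and that they return the same solution. We give a short, self-contained proof. The main step uses the fixed-point iterates as weights in the Cauchy–Schwarz inequality, which places their limit in the convexity domain of the energy. No Lagrange multipliers, M-matrix theory or external convexity theorem are needed. The proof also covers the loadability limit, where the multipliers in the original argument need not exist.

## I. Introduction

The AC power flow equations are nonlinear, so the failure of a solver does not normally show that a network has no operating point. For radial networks with homogeneous lines, Dvijotham, Mallada and Simpson-Porco [1, Theorem IV.1] identified three methods whose failure does show this:

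1. a convex relaxation, going back to Jabr [2];
2. minimization of an energy function over the domain found by Dvijotham, Low and Chertkov [3];
3. a monotone fixed-point iteration, introduced in [1].

The difficult part of their theorem concerns the energy. The proof in [1] identifies the matrix defining the domain with a Jacobian, writes the KKT conditions of the relaxation in logarithmic variables, and applies a characterization of M-matrices. It then invokes the main convexity theorem of [3].

We know of no other proof of the full equivalence. Related results for DC or decoupled models appear in [4]–[6]. Recent work on radial AC networks treats exactness of relaxations [7] and voltage sensitivities [8].

### A. Assumptions and contributions

The assumptions are those of [1]. The network is a balanced tree, its lines are series impedances with a common $R/X$ ratio, and voltage magnitudes are positive. Injections may have either sign. We simplify the proof in two places.

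(i) *Membership in the domain.* One application of Cauchy–Schwarz to the iterates gives both constraints of the energy problem. This replaces the Jacobian, KKT and M-matrix steps. It also closes a gap at the loadability limit, illustrated in Section IV.

(ii) *Optimality.* A one-variable calculation shows that the energy is strictly convex on the whole domain, boundary included. This replaces the appeal to [3].

The voltage bound, the monotone iteration and its consequence for the relaxation are due to [1], and we reprove them directly. Convexity of the energy, with strictness in the interior of the domain, is due to [3], as is the rescaled form (11).

Three classical ideas lie behind the new steps. Stability of extremal solutions obtained by monotone iteration is familiar for elliptic equations [9]. Testing a positive supersolution $h$ against $x^2/h$ is the Picone, or Allegretto–Piepenbrink, argument; see [10] for graphs. The use of log-convex matrix entries is in the spirit of Kingman [11]. No result from these papers is assumed.

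Sections II and III describe the model and the methods. Section IV proves the equivalence and then derives the properties of the solution. Appendix A contains the two supporting calculations.

## II. AC power flow equations

We use the following notation.

- $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector.
- Inequalities between vectors in $\mathbb R^n$, strict or not, hold in every component.
- $\mathcal E$ is the set of lines of a tree on $\{0,\dots,n\}$, oriented away from the slack bus $0$.
- $\mathcal N(i)$ is the set of neighbors of $i$, and $T_k$ consists of $k$ and its descendants.

Bus $i$ has squared voltage magnitude $v_i>0$ and phase $\theta_i$. At bus $0$, every vector of squared voltages is given the value $1$, and every other vector the value $0$. For adjacent buses put

$$\phi_{ik}=\theta_i-\theta_k,\qquad s_{ik}=\sqrt{v_iv_k}\,\sin\phi_{ik},\qquad c_{ik}=\sqrt{v_iv_k}\,\cos\phi_{ik}.$$

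Each line has admittance $(\kappa-\mathbf j)B_{ik}$, where $B_{ik}=B_{ki}>0$ and $\kappa\ge0$ is common to all lines. Replace the injections $(p,q)$ by $(p-\kappa q,\ q+\kappa p)$, and $B_{ik}$ by $(1+\kappa^2)B_{ik}$. With $\mathbf B_i=\sum_{k\in\mathcal N(i)}B_{ik}$, the power flow equations become

$$p_i=\sum_{k\in\mathcal N(i)}B_{ik}s_{ik},\qquad q_i=\mathbf B_iv_i-\sum_{k\in\mathcal N(i)}B_{ik}c_{ik},\qquad c_{ik}^2+s_{ik}^2=v_iv_k, \tag{1}$$

for all buses $i\in[n]$ and all lines. On a tree, a solution $(v,s,c)$ determines $\theta$ modulo $2\pi$.

Summation over subtrees shows that the first group of equations is equivalent to $B_{ik}s_{ki}=\sum_{j\in T_k}p_j$ for $(i,k)\in\mathcal E$. It therefore fixes $s=s(p)$ as a linear function of $p$. Define

$$C_{ik}(v)=\sqrt{v_iv_k-s_{ik}(p)^2},\qquad g_i(v)=\frac1{\mathbf B_i}\Big(q_i+\sum_{k\in\mathcal N(i)}B_{ik}C_{ik}(v)\Big)$$

on the set $\Omega$ of all $v>0$ for which the square roots are real. The map $g$ is continuous and monotone: if $u\in\Omega$ and $v\ge u$, then $v\in\Omega$ and $g(v)\ge g(u)$. If moreover $v>u$, then $C_{ik}(v)>C_{ik}(u)$ on every line, so $g(v)>g(u)$.

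## III. Three ways to solve the equations

### A. Convex relaxation approach

Given weights $w_i>0$, the relaxation is

$$\text{maximize }\sum_{i=1}^n w_i\log v_i\quad\text{over}\quad\mathcal F=\{v\in\Omega: v\le g(v)\}. \tag{2}$$

Every solution of (1) has $v\in\mathcal F$, because $c_{ik}\le C_{ik}(v)$.

**Definition III.1.** The relaxation *succeeds* if (2) has an optimizer $v$ and it satisfies $g(v)=v$. Its output is then $(v,s(p),C(v))$.

### B. Energy function approach

Put $\rho_i=\frac12\log v_i$ and

$$E=\frac12\sum_{(i,k)\in\mathcal E}B_{ik}(v_i+v_k-2c_{ik})-\sum_{i=1}^n(p_i\theta_i+q_i\rho_i).$$

Then $\partial E/\partial\theta_i=\sum_kB_{ik}s_{ik}-p_i$ and $\partial E/\partial\rho_i=\mathbf B_iv_i-\sum_kB_{ik}c_{ik}-q_i$. Hence the stationary points of $E$ are the solutions of (1).

Let $\mathcal D$ be the set of $(v,\theta)$ such that $|\phi_{ik}|<\pi/2$ on every line and

$$Q(x):=2\sum_{i=1}^n\mathbf B_iv_ix_i^2-\sum_{(i,k)\in\mathcal E}B_{ik}\frac{v_iv_k}{c_{ik}}(x_i+x_k)^2\ \ge\ 0\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

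The energy problem is

$$\text{minimize }E\quad\text{over }\mathcal D. \tag{4}$$

**Definition III.2.** The energy approach *succeeds* if some optimizer of (4) is a stationary point of $E$. Its output is the corresponding $(v,s,c)$.

*Remark.* Here $E$ and $Q$ are the energy and the matrix of [3, (3) and (6)], the latter up to diagonal scaling. The arXiv version of [1] misprints both. Its printed energy is stationary at the solutions for the injections $(-p/2,-q/2)$. Its printed matrix has $\sqrt{v_iv_k}/c_{ik}$ in place of $v_iv_k/c_{ik}$, the value obtained by the differentiation in its Lemma A.3. The theorem requires the correct formulas.

### C. Fixed-point approach

Let $\mathsf L_{\rm red}$ be the reduced Laplacian, so that $(\mathsf L_{\rm red}d)_i=\sum_{k\in\mathcal N(i)}B_{ik}(d_i-d_k)$ with $d_0=0$. It is positive definite because the network is connected. The iteration is

$$v^{(m+1)}=g(v^{(m)}),\qquad v^{(0)}=v^{\max}:=\mathbf 1+2\mathsf L_{\rm red}^{-1}q. \tag{5}$$

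**Definition III.3.** The fixed-point approach *succeeds* if (5) is well defined and converges to a fixed point $v>0$ of $g$. Its output is then $(v,s(p),C(v))$.

## IV. Equivalence of the approaches and properties of the solution

**Theorem IV.1 (Equivalence [1]).** *The following statements are equivalent:*

*(i) the system (1) is solvable;*

*(ii) the approaches (2), (4) and (5) succeed.*

*When they hold, the optimizers of (2) and (4) are unique and the three outputs coincide. The success of any one approach already implies (i).*

*Proof.* Assume (i), so that $\mathcal F\neq\emptyset$. Fix $\varepsilon\ge0$ and iterate $g$ from $v^{(0)}=v^{\max}+\varepsilon\mathbf 1$. By Lemma A.1, this point lies above every $u\in\mathcal F$ and satisfies $g(v^{(0)})\le v^{(0)}$. Monotonicity and induction give

$$u\le g(u)\le v^{(m+1)}\le v^{(m)}\qquad(u\in\mathcal F,\ m\ge0).$$

The iterates therefore converge in $\Omega$. Their limit $v^\star$ is a fixed point and lies above all of $\mathcal F$. So $v^\star$ is the greatest element of $\mathcal F$, and in particular it does not depend on $\varepsilon$.

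*a) The fixed-point approach.* This is the case $\varepsilon=0$.

*b) The relaxation.* The objective of (2) is strictly increasing in each variable, so its only optimizer is the fixed point $v^\star$.

*c) The energy approach.* Take $\varepsilon=1$. Since $g$ preserves strict inequalities, every iterate $v=v^{(m)}$ satisfies $v>v^\star$. Write $v_i=(1+h_i)v_i^\star$, where $h_i>0$ for $i\in[n]$ and $h_0=0$, and put

$$a_{ik}=\frac{B_{ik}\,v_i^\star v_k^\star}{C_{ik}(v)+C_{ik}(v^\star)}>0.$$

Subtracting $v^\star=g(v^\star)$ from $v\ge g(v)$ gives

$$\mathbf B_iv_i^\star h_i\ \ge\sum_{k\in\mathcal N(i)}B_{ik}\frac{v_iv_k-v_i^\star v_k^\star}{C_{ik}(v)+C_{ik}(v^\star)}\ \ge\sum_{k\in\mathcal N(i)}a_{ik}(h_i+h_k). \tag{6}$$

For $x\in\mathbb R^n$, multiply (6) by $x_i^2/h_i$ and sum over $i\in[n]$. On the right, a line $(0,k)$ contributes $a_{0k}x_k^2$. By Cauchy–Schwarz, any other line contributes

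$$a_{ik}(h_i+h_k)\Big(\frac{x_i^2}{h_i}+\frac{x_k^2}{h_k}\Big)\ \ge\ a_{ik}(x_i+x_k)^2.$$

Thus

$$\sum_{i=1}^n\mathbf B_iv_i^\star x_i^2\ \ge\sum_{(i,k)\in\mathcal E}a_{ik}(x_i+x_k)^2. \tag{7}$$

Now let $m\to\infty$. The choice $x=\mathbf 1$ shows that each $a_{ik}$ stays bounded, which forces $C_{ik}(v^\star)>0$. We can therefore define $\theta^\star$ along the tree by

$$\phi^\star_{ik}=\arcsin\frac{s_{ik}(p)}{\sqrt{v_i^\star v_k^\star}}\in\Big(-\frac\pi2,\frac\pi2\Big).$$

At $(v^\star,\theta^\star)$ we have $s=s(p)$ and $c=C(v^\star)$, so this point solves (1). The limit of (7), multiplied by $2$, is exactly (3). Hence $(v^\star,\theta^\star)$ is a stationary point of $E$ in $\mathcal D$, and by Lemma A.2 it is the unique optimizer of (4). All three outputs equal $(v^\star,s(p),C(v^\star))$.

*Converse.* The output of any successful approach solves (1). ∎

*Example.* Take a single line with $B_{01}=1$, $p=0$ and $q=-1/4$. The only solution has $v=1/4$ and $c=1/2$. The constraint of (2) is $(\sqrt v-1/2)^2\le0$, and its derivative vanishes at the optimizer. So the KKT multiplier used in [1] does not exist, and $Q$ is zero rather than positive definite. The proof above applies unchanged.

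The remaining results of [1] follow with little extra work. Let $\mathcal S$ be the set of $(p,q)$ for which $\mathcal F\ne\emptyset$, and write $(v(p,q),\theta(p,q))$ for $(v^\star,\theta^\star)$. A *feeder* is a component of the network with bus $0$ removed.

**Theorem IV.2 (Properties of the solution; cf. [1, Theorem IV.2]).**

*(i) The set $\mathcal S$ is convex, and $(v(p,q),\theta(p,q))$ is continuous on it.*

*(ii) Outside $\mathcal S$, the system (1) has no solution.*

*(iii) For $(p,q)\in\mathcal S$, the solution has the following properties.*

- **High voltage:** *$v(p,q)\ge v'$ for the squared voltages $v'$ of every solution.*
- **Stability:** *it is the only solution in $\mathcal D$.*
- **Voltage regularity:** *in the interior of $\mathcal S$, the derivative $\partial v_i/\partial q_j$ exists. It is positive if $i$ and $j$ share a feeder, and zero otherwise.*

The two qualifications in the last property are absent from [1], but they are necessary. The derivative is infinite in the example, and distinct feeders do not interact.

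*Proof.* Statement (ii) and the high-voltage property hold because every solution has $v\in\mathcal F$. Stability follows from part c) above and Lemma A.2.

**(i)** The set of $(v,p,q)$ with $v\in\mathcal F$ is a projection of the convex set given by

$$v>0,\qquad \mathbf B_iv_i-\sum_kB_{ik}c_{ik}\le q_i,\qquad c_{ik}^2+s_{ik}(p)^2\le v_iv_k.$$

Hence $\mathcal S$ is convex, and each component of the greatest element $v(p,q)$ is concave in $(p,q)$.

On $\mathcal D$, taking $x=e_k$ in (3) gives $\sqrt{v_iv_k}\ge c_{ik}\ge B_{ik}v_i/(2\mathbf B_k)$ for $(i,k)\in\mathcal E$. By induction from $v_0=1$, all $v_k$ and $c_{ik}$ are bounded away from zero. Thus $\mathcal D\cap\{v\le K\mathbf 1\}$ is compact for each $K$. Along a sequence of injections converging in $\mathcal S$, the bound $v\le v^{\max}$ keeps the solutions in one such set. Every limit point is a solution in $\mathcal D$ for the limiting injections. There is only one such solution, so continuity follows.

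**Voltage regularity.** Fix $p$, and let $f_i(v)=\mathbf B_iv_i-\sum_kB_{ik}C_{ik}(v)$. This map is smooth near $v^\star$ because $C(v^\star)>0$. Its Jacobian $J$ there has negative entries at adjacent buses and no other off-diagonal entries.

At an interior point of $\mathcal S$, concavity gives a finite right derivative $z$ of $v(p,q)$ with respect to $q_j$. We have $z\ge0$, since $\mathcal F$ grows with $q$. Differentiating $f(v(p,q))=q$ gives $Jz=e_j$. As $j$ is arbitrary, $J$ is invertible. The inverse function theorem and continuity now give $\partial v/\partial q=J^{-1}$, which is block diagonal with one block per feeder.

If $z_i=0$, row $i$ of $Jz=e_j$ forces $i\ne j$ and $z_k=0$ at all neighbors of $i$. Zeros thus spread through the feeder of $i$, and this feeder cannot contain $j$. ∎

## V. Conclusions

The monotone iteration does most of the work in the equivalence theorem of [1]. Its limit is the greatest feasible point of the relaxation, and its relative errors are the weights that place this limit in the domain of the energy problem. Strict convexity along segments then identifies the limit as the minimizer. None of these steps needs a nonsingular Jacobian, so one argument covers every solvable injection.

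## Appendix A. Supporting lemmas

**Lemma A.1.** *Every $v\in\mathcal F$ satisfies $v\le v^{\max}$. If $\mathcal F\ne\emptyset$ and $\varepsilon\ge0$, then $v=v^{\max}+\varepsilon\mathbf 1$ lies in $\Omega$ and satisfies $g(v)\le v$.*

*Proof.* For $v\in\Omega$ put $d=v^{\max}-v$. Since $2C_{ik}(v)\le v_i+v_k$,

$$2\mathbf B_i\big(g_i(v)-v_i\big)\ \le\ 2q_i-\sum_{k\in\mathcal N(i)}B_{ik}(v_i-v_k)=\sum_{k\in\mathcal N(i)}B_{ik}(d_i-d_k). \tag{8}$$

Let $v\in\mathcal F$ and $(i,k)\in\mathcal E$. When (8) is summed over the buses of $T_k$, the internal lines cancel and leave $0\le B_{ik}(d_k-d_i)$. As $d_0=0$, it follows that $d\ge0$.

The point $v^{\max}+\varepsilon\mathbf 1$ thus lies above a point of $\mathcal F$, and so belongs to $\Omega$. For this point $d=-\varepsilon\mathbf 1$ and $d_0=0$, so the right side of (8) is nonpositive. ∎

**Lemma A.2.** *The energy $E$ is strictly convex on the segment in $(\rho,\theta)$ joining any two distinct points of $\mathcal D$. Consequently, a stationary point of $E$ in $\mathcal D$ is the unique optimizer of (4).*

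*Proof.* Parametrize the segment affinely by $t\in[0,1]$, and write $Q_t$ for the form in (3) along it. The bounds $|\phi_{ik}|<\pi/2$ hold throughout, so $c_{ik}>0$. We show that $\ddot E(\tau)>0$ for each $\tau\in(0,1)$.

Put $x=\dot\rho$. On a line $(i,k)$, with $\sigma=x_i+x_k$, differentiating $c+\mathbf js=e^{\rho_i+\rho_k+\mathbf j\phi}$ gives

$$\dot s=s\sigma+c\dot\phi,\qquad \ddot c=c(\sigma^2-\dot\phi^2)-2s\sigma\dot\phi,\qquad\text{so}\qquad c\,\ddot c+\dot s^2=v_iv_k\sigma^2. \tag{9}$$

Together with $\ddot v_i=4x_i^2v_i$, this yields

$$\ddot E=Q_t(x)+\sum_{(i,k)\in\mathcal E}B_{ik}\frac{\dot s_{ik}^2}{c_{ik}}. \tag{10}$$

If $x=0$, then $\dot s=c\dot\phi\neq0$ on some line, and $\ddot E>0$.

Otherwise, fix $y_i=|x_i|e^{\rho_i(\tau)}$ and evaluate $Q_t$ at the vector with entries $y_ie^{-\rho_i(t)}$. The result is

$$R(t)=2\sum_{i=1}^n\mathbf B_iy_i^2-\sum_{(i,k)\in\mathcal E}B_{ik}\,\frac{y_i^2e^{\rho_k-\rho_i}+2y_iy_k+y_k^2e^{\rho_i-\rho_k}}{\cos\phi_{ik}}. \tag{11}$$

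Each subtracted term is a nonnegative multiple of $e^\alpha/\cos\phi$, with $\alpha$ and $\phi$ affine in $t$. The second derivative of this function is

$$\frac{e^\alpha}{\cos\phi}\Big[(\dot\alpha+\dot\phi\tan\phi)^2+\frac{\dot\phi^2}{\cos^2\phi}\Big],$$

which is nonnegative, and positive if $\dot\alpha\ne0$. Since $x_0=0$ and $x\ne0$, some line has $x_i=0\neq x_k$. Its last term in (11) has $y_k>0$ and $\dot\alpha=-x_k\ne0$, so $R$ is strictly concave.

Both endpoints lie in $\mathcal D$, so $R(0),R(1)\ge0$, and hence $R(\tau)>0$. By (10) and $(x_i+x_k)^2\le(|x_i|+|x_k|)^2$,

$$\ddot E(\tau)\ \ge\ Q_\tau(x)\ \ge\ Q_\tau(|x|)=R(\tau)>0.$$

Finally, if the segment starts at a stationary point, then $\dot E(0)=0$, and therefore $E(1)>E(0)$. ∎
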